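\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate,1]{label=(\roman*),nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}

\title{Integer hulls of nearly totally unimodular programs:\\ precedence constraints and rooted grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider an integer program made of precedence constraints $y(v)\le y(w)$ along the arcs of a graph, variable bounds, and a constant number of additional rows. The variables occurring in the additional rows are called roots. Aprile et al.\ solved such programs when the subdeterminants are bounded, using the fact that this restricts the position of the roots in the graph. We ask which positions of the roots guarantee that the integer hull has a small extended formulation, whatever the subdeterminants are.

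We answer this for every class of rooted graphs closed under rooted minors, when the bounds and the additional rows are written in unary. If the class excludes some planar rooted graph, then the integer hulls have extended formulations of polynomial size, which can be constructed in polynomial time. Otherwise they do not, already for binary variables and one additional row: there are planar instances of size $N$ with extension complexity $N^{\Omega(\sqrt{\log N})}$. In the first case we also obtain a polynomial-time algorithm for arbitrary difference constraints, provided that every root takes at most two values.
\end{abstract}

\section{Introduction}

An integer program with a totally unimodular matrix is easy for a polyhedral reason: its linear relaxation is already the convex hull of its solutions. One additional row can destroy this, as the strongly NP-hard partially ordered knapsack problem shows~\cite{KS}. It is natural to look for conditions under which a few additional rows do no harm.

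Aprile, Fiorini, Joret, Kober, Seweryn, Weltge \& Yuditsky~\cite{AFJ} found such a condition. They give a polynomial-time algorithm for matrices with bounded subdeterminants that are transposed network matrices up to a constant number of rows and columns. In their reformulation, the variables are potentials on the vertices of a graph, and the vertices seen by the additional rows are called \emph{roots}. The bound on the subdeterminants is used twice. It excludes a rooted $K_{2,t}$-minor, and it places an optimal solution within a few augmentations of the optimum of the relaxation. The second step depends on the objective, so the algorithm does not describe the integer hull. In general, bounded subdeterminants do not even guarantee a small description~\cite{CWZ}.

This suggests a question that, to our knowledge, has not been asked. \emph{Which positions of the roots guarantee, by themselves, that the integer hull is described by a small linear program?} We study it for
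\begin{equation}\label{IP}
\max\bigl\{p^\intercal y:\ y(v)\le y(w)\ \ \forall (v,w)\in E(G),\ \ \ell\le y\le u,\ \ Wy\le d,\ \ y\in\Z^{V(G)}\bigr\},\tag{IP}
\end{equation}
where $G$ is a directed graph, all data are integers, $\zero\le\ell\le u$, and $W$ has $k$ rows. Without these rows, the matrix is the transpose of a network matrix. Partially ordered knapsack is the case $k=1$, $\ell=\zero$, $u=\one$.

Let $R$ be the set of roots, that is, of vertices with a nonzero column in $W$. Let $N$ be the maximum of $2$, $|V(G)|$, and the absolute values of the entries of $W$ and $u$. The \emph{integer hull} is the convex hull of the feasible solutions. An \emph{extended formulation} of a polytope is a linear system whose solution set projects onto it, and its \emph{size} is its number of inequalities.

\subsection{Main contribution}

Arc directions are ignored when we speak of connectivity or minors. A \emph{rooted minor} of $(G,R)$ arises by deleting vertices and edges, removing vertices from $R$, and contracting edges; a contracted vertex is a root if one of the two ends was. The \emph{rooted $t$-grid} is the $t\times t$ grid with every vertex a root. The largest $t$ for which it is a rooted minor is known as the bidimensionality of $R$~\cite{TW}.

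\begin{theorem}\label{thm:upper}
Fix $k$ and $t$. If $(G,R)$ has no rooted $t$-grid minor, then the integer hull of \eqref{IP} has an extended formulation of size polynomial in $N$. It can be constructed, and hence \eqref{IP} can be solved, in time polynomial in $N$ and the input length.
\end{theorem}

\begin{theorem}\label{thm:lower}
For infinitely many $N$ there is an instance of \eqref{IP} with $G$ planar, $k=1$, $W\ge\zero$, $\ell=\zero$ and $u=\one$, such that every extended formulation of its integer hull has size $N^{\Omega(\sqrt{\log N})}$.
\end{theorem}

Every planar rooted graph is a rooted minor of a rooted grid. So the two theorems give an exact answer, with no complexity assumption.

\begin{corollary}
Fix $k\ge1$ and a class $\mathcal C$ of rooted graphs closed under rooted minors. The integer hulls of the programs \eqref{IP} with $(G,R)\in\mathcal C$ have extended formulations of size polynomial in $N$ if and only if some planar rooted graph is not in $\mathcal C$.
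\end{corollary}

The algorithm extends to general difference constraints when the roots have two values. The other variables may have exponentially large ranges.

\begin{corollary}\label{cor:diff}
Fix $k$ and $t$, and replace the precedence constraints in \eqref{IP} by $y(v)-y(w)\le b(v,w)$ with $b$ integral. If $(G,R)$ has no rooted $t$-grid minor and $u(v)-\ell(v)\le1$ for all $v\in R$, then the program can be solved in time polynomial in the input length and the largest absolute value of an entry of $W$.
\end{corollary}

Let us compare the hypothesis of Theorem~\ref{thm:upper} with earlier ones. If the subdeterminants of \eqref{IP} are bounded, then no tree in $G$ has many roots as leaves, and Kober~\cite{Kober} derived a fixed-parameter algorithm from this. More generally, suppose that a grid with roots in its first row only is excluded. Then the roots lie in a set whose torso has bounded treewidth~\cite{MSW}, \cite[Theorem~1.3]{PTW}, and ordinary dynamic programming applies. McFarland~\cite{McF} uses this for programs with two nonzeros per row. Theorem~\ref{thm:upper} needs neither condition. For instance, it covers all planar graphs with a cardinality constraint on the outer face, where both fail. It also allows arbitrarily large rooted $K_{2,s}$-minors. On the other hand, it does not contain the main theorem of~\cite{AFJ}, which allows general difference constraints together with roots of large range.

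\subsection{Approach}

Suppose that the variables are binary, so that a solution is a vertex set $S$. Its cut splits into the cuts of \emph{docsets}, which in the terminology of~\cite{AFJ} are connected sets with connected complement. If $G$ is planar and the roots lie on one face, then each docset meets that face in an interval. However, $S$ may consist of many docsets, and a small linear program has no evident way to make their interiors fit together.

We show that they need not fit. We let each docset vary independently, given its trace on the face, and add up the results. The sum may leave the unit cube, but an uncrossing argument shows that it suffices to impose $\zero\le y\le\one$ once, at the very end. What remains is a dynamic program over unions of few intervals. A structure theorem of Protopapas, Thilikos \& Wiederrecht~\cite{PTW} reduces the general case to a variant of this situation.

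Dropping the variable bounds and restoring them afterwards was used for stable set polytopes of embedded graphs by Conforti, Fiorini, Huynh, Joret \& Weltge~\cite{CFHJW}. Dynamic programming over intervals of a face goes back to Erickson, Monma \& Veinott~\cite{EMV}, and a related scheme handles vortices in~\cite{FJWY}. We turn dynamic programs into linear programs as in Martin, Rardin \& Campbell~\cite{MRC}.

For the lower bound, one knapsack row selects exactly one root in each of $\Theta(\log N)$ groups. Planar gadgets then make the selections interact as in Marx's grid tiling problem~\cite{Marx}. Each selection encodes many bits, as in the lower bound of Gajarsk\'y, Hlin\v en\'y \& Tiwary~\cite{GHT}.

\section{Overview}

\subsection{Reducing to binary variables}\label{sec:binary}

Take $N$ disjoint copies of $G$, with binary vectors $y^1,\dots,y^N$ satisfying the precedence constraints. Fix $y^j(v)=1$ if $j\le\ell(v)$ and $y^j(v)=0$ if $j>u(v)$, and require $W\sum_j y^j\le d$. The sums $\sum_jy^j$ are exactly the solutions of \eqref{IP}, because a solution is the sum of the incidence vectors of its level sets. Grids are connected, so taking disjoint copies creates no rooted $t$-grid minor. Hence it suffices to prove Theorem~\ref{thm:upper} for $u\le\one$.

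\subsection{Postponing the bounds}

For a directed graph $H$, let
\[
C(H):=\{y\in\R^{V(H)}: y(v)\le y(w)\ \ \forall (v,w)\in E(H)\}.
\]
A vertex set $S$ is \emph{closed} if its incidence vector $\chi^S$ lies in this cone. Unions and intersections of closed sets are closed.

\begin{lemma}\label{lem:clip}
Let $\Omega\subseteq V(H)$, and let $y_1,\dots,y_m\in C(H)$ take values in $\{0,1\}$ on $\Omega$. Suppose that a convex combination $y=\sum_j\theta_jy_j$ satisfies $\zero\le y\le\one$. Then there are numbers $\theta_{j,S}\ge0$, where $S$ ranges over the closed sets with $\chi^S=y_j$ on $\Omega$, such that $\sum_S\theta_{j,S}=\theta_j$ for all $j$ and $y=\sum_{j,S}\theta_{j,S}\chi^S$.
\end{lemma}

\subsection{Closed sets with a constrained boundary}

Our docsets are nonempty and have nonempty complement. We write $\delta(D)$ for the set of edges with exactly one end in $D$.

\begin{definition}[narrow pair]
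Let $\Omega=(\omega_1,\dots,\omega_q)$, $q\ge2$, be a sequence of distinct vertices of $H$. The pair $(H,\Omega)$ is \emph{$\kappa$-narrow} if there is a $2$-connected graph $H^+$, containing $H$ and the path $\omega_1\cdots\omega_q$, such that the cut of every docset of $H^+$ contains at most $\kappa$ edges of this path.
\end{definition}

A \emph{layered graph} is a directed graph $\Lambda$ whose nodes are partitioned into nonempty layers $\Lambda_1,\dots,\Lambda_q$, each node $s$ carrying a label $\beta(s)\in\{0,1\}$. A \emph{run} is a directed path $\pi=s_1\cdots s_q$ with $s_i\in\Lambda_i$, and $\chi^\pi$ is the incidence vector of its node set. The following is the core of our construction.

\begin{proposition}\label{prop:core}
Let $(H,\Omega)$ be $\kappa$-narrow and let $\Lambda$ be a layered graph with $q$ layers. Consider all vectors $(\chi^\pi,\chi^S)$ where $\pi=s_1\cdots s_q$ is a run, $S$ is closed in $H$, and $\chi^S(\omega_i)=\beta(s_i)$ for all $i$. An extended formulation of their convex hull can be constructed in time $(|V(\Lambda)|+|V(H)|)^{O(\kappa)}$.
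\end{proposition}

\subsection{Decomposing the graph}

To \emph{add a twin} of a non-root vertex $v$ is to add a non-root vertex $v'$ and the arcs $(v,v')$ and $(v',v)$. The two variables are then equal, so we also allow ends of the original arcs to be moved from $v$ to $v'$. New vertices get the bounds $0$ and $1$. Adding twins and isolated non-root vertices replaces the integer hull by a polytope that projects onto it.

We call the root of a decomposition tree its \emph{top node}. The \emph{adhesion set} of a node is the intersection of its bag with the bag of its parent, and is empty for the top node.

\begin{theorem}\label{thm:decomp}
For every $t$ there are a constant $\gamma$ and a polynomial-time algorithm that does the following. Given $(G,R)$ without a rooted $t$-grid minor, it adds twins and isolated non-root vertices, and finds a tree-decomposition of the resulting graph $G'$. For every bag $B$, it also finds a set $Z\subseteq B$, an induced subgraph $H$ of $G'[B]-Z$, a sequence $\Omega=(\omega_1,\dots,\omega_q)$ in $H$, and sets $X_1,\dots,X_q$ of size at most $\gamma$, such that:
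\begin{enumerate}
\item $(H,\Omega)$ is $\gamma$-narrow, and $H$ contains no root;
\item $B=V(H)\cup X_1\cup\dots\cup X_q$, every vertex lies in consecutive sets $X_i$, and for all $i$ we have $Z\cup\{\omega_i\}\subseteq X_i$ and $X_i\cap V(H)\subseteq\Omega$;
\item every arc of $G'[B]$ has both ends in $V(H)\cup Z$ or both ends in some $X_i$;
\item $Z$ contains the adhesion set of the node, and its children are assigned distinct indices $i$ such that $X_i$ contains the adhesion set of the child.
\end{enumerate}
\end{theorem}

\subsection{Outline}

Section~\ref{sec:closed} proves Lemma~\ref{lem:clip} and Proposition~\ref{prop:core}. Section~\ref{sec:form} derives Theorem~\ref{thm:upper} and Corollary~\ref{cor:diff} from Proposition~\ref{prop:core} and Theorem~\ref{thm:decomp}. The latter is proved in Section~\ref{sec:structure}. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:disc} lists what remains open.

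\section{Closed sets and docsets}\label{sec:closed}

\subsection{Uncrossing}

\begin{proof}[Proof of Lemma~\ref{lem:clip}]
The level sets $\{v:y_j(v)>s\}$ are closed. They agree with $y_j$ on $\Omega$ if $0<s<1$, avoid $\Omega$ if $s>1$, and contain $\Omega$ if $s<0$. Integrating over $s$ gives a representation
\[
y=\sum_{j,S}\theta_{j,S}\chi^S+\sum_I\mu_I\chi^I+\sum_J\nu_J(\chi^J-\one)
\]
with nonnegative coefficients and $\sum_S\theta_{j,S}=\theta_j$. Here $S$ is as in the statement, $I$ ranges over the closed sets avoiding $\Omega$, and $J$ over the closed sets containing $\Omega$. Choose such a representation minimizing
\[
\Phi:=\sum_I\mu_I|I|+\sum_J\nu_J|V(H)\setminus J|.
\]
This is a feasible linear program with nonnegative objective, so the minimum is attained. We show that it is zero.

Suppose that $\mu_I>0$ and $v\in I$. If $v\notin S$ for some $S$ with $\theta_{j,S}>0$, move a small weight from $I$ to $I\cap S$, and the same weight from $S$ to $I\cup S$. This is again a representation, and $\Phi$ decreases. The same works with $J$ in place of $S$, if $\nu_J>0$ and $v\notin J$. So $v$ lies in every $S$ and every $J$ of positive weight. Then $y(v)\ge1+\mu_I$, a contradiction.

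Now suppose that $\nu_J>0$ and $v\notin J$. If $v\in S$ with $\theta_{j,S}>0$, moving weight from $S$ to $S\cap J$ and from $J$ to $S\cup J$ decreases $\Phi$. So $v$ lies in no $S$ and no $I$ of positive weight, and $y(v)\le-\nu_J$. This is again a contradiction.
\end{proof}

\subsection{A hierarchy of docsets}

We next arrange the docsets of a solution in a binary tree. Such trees are the bond carvings of Seymour \& Thomas~\cite{ST}.

\begin{lemma}\label{lem:laminar}
Let $K$ be a $2$-connected graph with vertex set $V$, let $o\in V$, and let $S\subseteq V$. There are laminar families $\mathcal D\subseteq\mathcal Y$ of docsets avoiding $o$, and signs $\varepsilon_D$ for $D\in\mathcal D$, such that:
\begin{enumerate}
\item the cuts $\delta(D)$, $D\in\mathcal D$, partition $\delta(S)$, and $\chi^S=\chi^S(o)\one+\sum_{D\in\mathcal D}\varepsilon_D\chi^D$;
\item $\mathcal Y$ contains $V-o$, and each of its members is a singleton or the disjoint union of two members.
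\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be a component of $K[S]$ and let $M$ be a component of $K-A$. Then $M$ is a docset, and every edge of $\delta(M)$ joins $A$ to $M\setminus S$. Over all pairs $(A,M)$, these cuts partition $\delta(S)$. So $\chi^S+\sum\chi^M$ takes equal values at the ends of every edge, and is constant.

No two of the sets $M$ cross. Those belonging to the same $A$ are disjoint. For $A\ne A'$, let $M_0$ be the component of $K-A$ containing $A'$, and let $M_0'$ be the component of $K-A'$ containing $A$. The set $V\setminus M_0$ is connected, contains $A$ and avoids $A'$, so it lies in $M_0'$. Thus $V\setminus M_0$ and $V\setminus M_0'$ are disjoint, and they contain the other components of $K-A$ and of $K-A'$, respectively. Replacing each $M$ that contains $o$ by its complement gives a laminar family $\mathcal D$ satisfying (i).

Let $\mathcal Y\supseteq\mathcal D$ be a maximal laminar family of docsets avoiding $o$. By $2$-connectivity it contains $V-o$ and all singletons in $V-o$. Suppose that some $Y\in\mathcal Y$ has at least three maximal proper subsets in $\mathcal Y$. Contract each of them to a vertex, and contract $V\setminus Y$ to a vertex $o'$. All contracted sets are docsets, so the resulting graph $K'$ is $2$-connected.

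Choose an edge $ab$ of $K'-o'$ such that the component $M$ of $K'-a-b$ containing $o'$ is largest. Every component of $K'-a-b$ is adjacent to both $a$ and $b$. If there is a second component, let $c$ be a neighbor of $a$ in it. Then $K'-a-c$ has a component containing $M+b$, a contradiction. So $K'-a-b$ is connected, and the union of the sets contracted to $a$ and $b$ can be added to $\mathcal Y$. This contradicts maximality and proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

We call the elements of $[q-1]$ \emph{positions}, and identify position $i$ with the edge $\omega_i\omega_{i+1}$. An index $i\in[q]$ is an \emph{end} of a set $P$ of positions if exactly one of $i-1$ and $i$ belongs to $P$.

An \emph{item} is a nonempty union $P$ of at most $\kappa$ intervals of positions, together with a node $s_i\in\Lambda_i$ for each end $i$ of $P$. It is \emph{final} if $P=[q-1]$. Items are produced by two kinds of \emph{rules}.
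\begin{itemize}
\item A \emph{seed} $\rho$ is a nonempty set $P$ of at most $\kappa$ positions, together with nodes $s_i\in\Lambda_i$ for $i\in P\cup(P+1)$, such that $(s_i,s_{i+1})$ is an arc for all $i\in P$. It produces the item given by $P$ and the nodes at its ends. Let $\sigma^\rho_i:=\beta(s_{i+1})-\beta(s_i)$ for $i\in P$, and $\sigma^\rho_i:=0$ for the other positions.
\item A \emph{merge} consumes two items that have disjoint position sets and the same nodes at their common ends. It produces their union, with the inherited nodes at its ends, provided that this is an item.
\end{itemize}
There are $|V(\Lambda)|^{O(\kappa)}$ items and rules. A \emph{derivation} is a binary tree of rules, with seeds at the leaves, that produces a final item. Its seeds partition the positions, and their nodes fit together into a run. No rule occurs twice in a derivation.

The formulation has a variable $\lambda_\rho\ge0$ for every rule, a vector $y^\rho$ for every seed, and output vectors $z\in\R^{V(\Lambda)}$ and $y\in\R^{V(H)}$. Its constraints are the following.
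\begin{enumerate}[label=(\alph*)]
\item The rules producing final items have total weight $1$. For every other item, the rules producing it have the same total weight as the rules consuming it.
\item For $s\in\Lambda_i$, the value $z(s)$ is the total weight of the seeds that contain position $\min\{i,q-1\}$ and have $s_i=s$.
\item For every seed $\rho$, we have $y^\rho\in C(H)$, $y^\rho(\omega_1)=0$, and $y^\rho(\omega_{i+1})-y^\rho(\omega_i)=\lambda_\rho\sigma^\rho_i$ for all positions $i$.
\item We have $y=\bigl(\sum_{s\in\Lambda_1}\beta(s)z(s)\bigr)\one+\sum_\rho y^\rho$ and $\zero\le y\le\one$.
\end{enumerate}

\paragraph{Every solution lies in the hull.}
As in~\cite{MRC}, (a) implies that $\lambda$ is a convex combination of incidence vectors of derivations. Indeed, starting from a final item and always choosing a producing rule of positive weight, we find a derivation in the support of $\lambda$. We subtract the largest possible multiple of it and repeat. Once no final item is produced, nothing is left, since a produced item with the most positions could not be consumed.

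Let $\theta_j$ be the coefficient of the $j$th derivation, $\pi_j$ its run, and $\beta_j$ the first label on $\pi_j$. By (b), $z=\sum_j\theta_j\chi^{\pi_j}$. Define
\[
y_j:=\beta_j\one+\sum_{\text{seeds $\rho$ of derivation $j$}}\frac{y^\rho}{\lambda_\rho}+\sum_{\text{seeds $\rho$ with $\lambda_\rho=0$}}y^\rho .
\]
Then $y=\sum_j\theta_jy_j$. By (c), $y_j$ lies in $C(H)$, and its values on $\Omega$ are the labels of $\pi_j$. Lemma~\ref{lem:clip} now gives $(z,y)=\sum_{j,S}\theta_{j,S}(\chi^{\pi_j},\chi^S)$, as required.

\paragraph{Every point of the hull is obtained.}
Consider a run $\pi$ and a closed set $S$ as in the statement. Apply Lemma~\ref{lem:laminar} to $H^+$ and $S$, with $o=\omega_1$. All seeds and items below take their nodes from $\pi$.

For every $D\in\mathcal D$ such that $\delta(D)$ contains a position, form a seed from the positions in $\delta(D)$ and attach it to $D$. By narrowness there are at most $\kappa$ such positions. For every position $i\notin\delta(S)$, form the seed $\{i\}$ and attach it to $\{\omega_{i+1}\}\in\mathcal Y$. These seeds partition the positions, and at most one is attached to each member of $\mathcal Y$.

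For $Y\in\mathcal Y$, let $P_Y$ be the union of the seeds attached to subsets of $Y$. Every position in $P_Y$ has a vertex in $Y$. Conversely, a position with both vertices in $Y$ is in a seed attached to a set containing only one of them. By laminarity, that set is a proper subset of $Y$.

Since $\omega_1\notin Y$ and $Y$ is a docset, $Y$ meets $\Omega$ in at most $\kappa$ maximal blocks $\omega_a,\dots,\omega_b$. For each block, $P_Y$ contains the positions $a,\dots,b-1$, and possibly $a-1$ and $b$. It contains nothing else, so it is a union of at most $\kappa$ intervals. If $Y$ is the disjoint union of $Y_1,Y_2\in\mathcal Y$, the same holds for $P_{Y_1}\cup P_{Y_2}$. So we can merge $P_{Y_1}$ with $P_{Y_2}$, and the result with the seed of $Y$, skipping empty sets. This yields a derivation with run $\pi$. Let $\lambda$ be its incidence vector.

For the seed formed from $\delta(D)$, let $y^\rho$ be the restriction of $\varepsilon_D\chi^D$ to $V(H)$. For all other seeds let $y^\rho:=\zero$. By Lemma~\ref{lem:laminar}(i), $\varepsilon_D\chi^D$ changes as $\chi^S$ does along the edges of $\delta(D)$, and is constant along all other edges. Hence its restriction lies in $C(H)$, and (c) holds. If $\delta(D)$ contains no position, then $\varepsilon_D\chi^D$ vanishes on $\Omega$, and we add its restriction to an arbitrary $y^\rho$. Now (a)--(d) hold with $z=\chi^\pi$ and $y=\chi^S$. \qed

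\section{Formulation for the whole graph}\label{sec:form}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Section~\ref{sec:binary} we may assume that all variables are binary. Apply Theorem~\ref{thm:decomp}. The \emph{weight} of a vertex set $A$ is $\sum_{v\in A}W(\cdot,v)y(v)$. All weights lie in a box with $N^{O(k)}$ integer points.

A \emph{state} of a node consists of a binary assignment to its adhesion set and an integer point of this box. The point stands for the weight of the vertices in its subtree, outside its adhesion set. A \emph{local solution} at a node $x$ with bag $B$ consists of a binary vector on $B$ that satisfies the bounds and arcs of $G'[B]$, and of states for $x$ and its children that agree with this vector. We require that the weight in the state of $x$ is the sum of the weights in the children's states and the weight of $B$ minus the adhesion set. At the top node we also require this weight to be at most $d$. Encode each state by a unit vector, and let $Q_x$ be the convex hull of the local solutions.

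Consider the system that asks for a point in each $Q_x$, such that every node and its parent agree on the coordinates encoding the state of that node. Every solution of the program gives a solution of this system. Conversely, given a solution of the system, view each of its points as the mean of a distribution on local solutions. Sample a local solution at the top node. Then proceed downwards, sampling at each node conditionally on the state chosen for it by its parent. At each node the sample has the given distribution, and together the samples form a solution of the program. So the system projects onto the integer hull.

It remains to describe $Q_x$. By Balas' theorem on unions of polytopes~\cite{Balas}, we may treat the at most $2^\gamma$ assignments to $Z$ separately. Fix one. The bounds and the arcs between $Z$ and $H$ force some values in $H$. Propagate forced ones forwards and forced zeros backwards along the arcs of $H$, and discard the assignment if there is a conflict. All arcs of $H$ at forced vertices are now satisfied. Delete these arcs and the forced vertices outside $\Omega$, and call the result $H'$. The pair $(H',\Omega)$ is still $\gamma$-narrow.

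Define a layered graph as follows. A node of layer $i$ records
\begin{itemize}[nosep]
\item a binary assignment to $X_i$ that extends the one on $Z$ and respects the forced values, the bounds and the arcs within $X_i$;
\item a state for the child with index $i$, if there is one, agreeing with this assignment;
\item a running total: the weight of $X_1\cup\dots\cup X_i$ minus the adhesion set of $x$, plus the weights in the states of the children with index at most $i$.
\end{itemize}
Its label is the value of $\omega_i$. Nodes of consecutive layers are joined if they agree on $X_i\cap X_{i+1}$ and the total is updated correctly. In the first layer we keep only nodes with the correct initial total. In the last layer we keep only nodes whose total is allowed as the weight in a state of $x$. This graph has polynomial size. If a layer is empty, we discard the assignment to $Z$.

By Theorem~\ref{thm:decomp}, the local solutions with the given values on $Z$ correspond to the pairs $(\pi,S)$ of Proposition~\ref{prop:core} for $(H',\Omega)$. Each local solution is the image of $(\chi^\pi,\chi^S)$ under one fixed affine map. The proposition thus gives the required formulation.
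\end{proof}

\begin{remark}\rm
Constraints between two roots are only tested inside the layered graphs. So, for binary variables, the constraint on an arc between two roots may be replaced by an arbitrary binary relation. For example, split the vertices of a graph into two sides, and let $R$ consist of the ends of the edges within a side. Complementing the variables of one side shows that the stable set polytope has a formulation of polynomial size if $(G,R)$ has no rooted $t$-grid minor, for fixed $t$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
Let $\mathcal L$ be the set of integer vectors satisfying the difference constraints and the bounds, and assume that it is nonempty. It is closed under the coordinatewise minimum $\wedge$ and maximum $\vee$, so it has a least element. Let $y^0$ maximize $p^\intercal y$ among the vectors of $\mathcal L$ that agree with this element on $R$. By total unimodularity, $y^0$ can be found by linear programming.

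Let $y\in\mathcal L$. Since $y\wedge y^0$ agrees with $y^0$ on $R$, its profit is at most that of $y^0$. Hence $y':=y\vee y^0$ is at least as profitable as $y$. Next consider $y'':=y'\wedge(y^0+\one)$ and $(y'-\one)\vee y^0$. Both satisfy the difference constraints and lie between $y^0$ and $y'$, so both are in $\mathcal L$. Their sum is $y'+y^0$, and the second agrees with $y^0$ on $R$. So $y''$ is at least as profitable as $y'$. Moreover, $y''$ agrees with $y$ on $R$.

We may therefore require $y-y^0\in\{0,1\}^{V(G)}$. In these binary variables every difference constraint has a nonnegative right-hand side, so it is either redundant or a precedence constraint. Theorem~\ref{thm:upper} applies.
\end{proof}

\section{Structure of graphs without a rooted grid minor}\label{sec:structure}

\subsection{Near embeddings}

We refer to~\cite{MT} for graphs on surfaces. An \emph{$\alpha$-near embedding} of a graph $F$ consists of a set $A$ of at most $\alpha$ \emph{apices} and a decomposition $F-A=F_0\cup F_1\cup\dots\cup F_l$ with $l\le\alpha$, as follows. The graph $F_0$ is embedded in a surface of Euler genus at most $\alpha$. The \emph{vortices} $F_1,\dots,F_l$ are vertex-disjoint. Each vortex meets $F_0$ in the vertices $b_1,\dots,b_s$ of a face, listed in cyclic order, and has a path-decomposition of width at most $\alpha$ whose $i$th bag contains $b_i$.

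We call the $b_i$ \emph{boundary} vertices, the other vortex vertices \emph{interior}, and the other vertices of $F_0$ \emph{plain}.

The \emph{torso} of a node $x$ of a tree-decomposition is the simple graph obtained from $G[B_x]$ by making $B_x\cap B_{x'}$ a clique for every neighbor $x'$. A vertex of $B_x$ is \emph{marked} if it is a root, or if it lies in $B_x\cap B_{x'}$ and some bag on the side of $x'$ contains a root outside $B_x$. We use the one-color case of~\cite[Theorem~1.4]{PTW}. Polynomial bounds for this structure were later obtained in~\cite{GPW}.

\begin{theorem}[Protopapas, Thilikos \& Wiederrecht]\label{thm:PTW}
For every $t$ there are a constant $\alpha$ and a polynomial-time algorithm that, given $(G,R)$ without a rooted $t$-grid minor, finds a tree-decomposition in which adjacent bags share at most $\alpha$ vertices and each node satisfies one of the following:
\begin{enumerate}
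\item it is a leaf, and all roots in its bag lie in the bag of its neighbor;
\item its torso comes with an $\alpha$-near embedding in which every marked vertex is an apex or an interior vertex.
\end{enumerate}
\end{theorem}

This statement does not control where the root-free parts are attached. A clique of the torso may use edges of both $F_0$ and a vortex, and a part attached to it could destroy narrowness. Most of the following proof serves to move such cliques into the vortices.

\subsection{Proof of Theorem~\ref{thm:decomp}}

Apply Theorem~\ref{thm:PTW} and choose a node of type (ii) as the top node. If there is none, the tree is a single edge. In that case we subdivide it by a node whose bag is the intersection of the two bags, with all its vertices as apices.

Call a node \emph{heavy} if it is the top node or if its subtree contains a root outside its adhesion set. The heavy nodes form a subtree and are of type (ii). For a heavy node $x$, let $B_x^+$ be the union of $B_x$ and the bags in the subtrees of its non-heavy children. These sets form a tree-decomposition, and we treat each of them separately.

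Let $F$ be the torso of $x$. Let $Z$ consist of its apices and the adhesion set of $x$, and let $U:=B_x\setminus Z$. Throughout, we restrict the near embedding to $U$. A \emph{piece} is a component of $G[B_x^+]-Z-U$. We maintain the following property:
\begin{equation}\label{eq:inv}
\text{every piece is root-free, and its neighbors in $U$ form a clique of $F$.}
\end{equation}

\paragraph{Step 1: a single hub.}
Put a new vertex into the face of each vortex and join it to the boundary vertices of that vortex. Using one handle per vortex, merge the new vertices into one vertex $h$. Now $F_0+h$ is embedded in a surface of Euler genus at most $3\alpha$. Concatenating the path-decompositions of the vortices, some possibly reversed, we obtain one path-decomposition. Each boundary vertex lies in its own designated bag, and these bags appear in the order of the edges around $h$.

\paragraph{Step 2: emptying triangles.}
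While $F_0$ has a triangle that does not separate the surface, move its vertices from $U$ to $Z$, cut the surface along it, and cap the holes. The Euler genus drops each time, so in the end $|Z|\le11\alpha$.

Now every triangle of $F_0$ separates the surface. For each triangle in turn, delete from $U$ the set $M$ of vertices lying strictly on the side without $h$. These vertices are plain, because boundary vertices are adjacent to $h$. So they are not roots, and all their neighbors in $F[U]$ lie in $M$ or on the triangle. Hence \eqref{eq:inv} is preserved.

At a boundary vertex $b$, order the edges of $F_0$ linearly by cutting the cyclic order at $bh$. After this step, the two edges at $b$ of any triangle of $F_0$ are consecutive in this order.

\paragraph{Step 3: terminals.}
Every subgraph of $F[U]$ has average degree $O(\alpha)$. So we can order the vortex vertices such that each has $O(\alpha)$ later neighbors among them.

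For every boundary vertex $b$ and every edge $bc$ of $F_0$, subdivide this edge next to $b$ by a \emph{terminal} $\omega_{b,c}$. We add the terminals to $G$ as twins. If $c$ is plain, then $\omega_{b,c}$ is a twin of $c$. If $c$ is a boundary vertex later than $b$, then $\omega_{c,b}$ is a twin of $c$, and $\omega_{b,c}$ is a twin of $\omega_{c,b}$. In both cases $\omega_{b,c}$ carries the value of $c$.

In the embedding, contract all edges at $h$. We obtain an embedded graph $H_0+h$, where $H_0$ consists of the plain vertices and the terminals, and the neighbors of $h$ are the terminals. Let $\Omega$ list them in their order around $h$. They are grouped by boundary vertex, and each group follows the linear order from Step~2, up to reversal.

\paragraph{Step 4: the sets $X_i$.}
Replace the designated bag of each boundary vertex $b$ by one copy for each terminal at $b$, keeping it if there is none. Add to each copy its terminal and the next terminal at $b$, if any. Call the resulting bags \emph{old}.

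Next, for every vortex vertex $v$ and every later vortex vertex $w$ adjacent to $v$ in $F$, add one vertex to all old bags containing $v$. This vertex is $\omega_{v,w}$ if $vw\in E(F_0)$, and $w$ otherwise. It already shared an old bag with $v$, so every vertex still lies in consecutive bags. Finally add $Z$ to all bags. They have size $O(\alpha^2)$.

Let $Q$ be a clique of $F[U]$ that contains a vortex vertex, and let $v$ be its earliest vortex vertex. Obtain $Q'$ from $Q$ by replacing every $c$ with $vc\in E(F_0)$ by $\omega_{v,c}$. We claim that $Q'$ lies in a bag. The vortex vertices of $Q$ are represented in every bag whose old version contains $v$. If $Q$ has plain vertices, then $v$ is a boundary vertex, and any two of them form a triangle of $F_0$ with $v$. By Step~2 there are at most two, and their terminals are consecutive. The claim follows.

We apply the claim to three kinds of cliques.
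\begin{itemize}[nosep]
\item If an arc of $G[U]$ has a vortex vertex as an end, let $Q$ be its pair of ends, and move the arc to $Q'$.
\item If the set $Q$ of neighbors in $U$ of a piece $L$ contains a vortex vertex, move the arcs between $L$ and $Q$ to $Q'$. Then make $L$ together with its neighbors the bag of a new child of $x$.
\item If $Q$ is the part in $U$ of the adhesion set of a heavy child, then all its vertices are marked, and hence interior. So $Q'=Q$, unless $Q$ is empty.
\end{itemize}
Only ends at plain or boundary vertices are moved, and these vertices lie in the bag of no other heavy node. So the changes at different nodes do not interfere.

Repeat bags, and insert isolated new vertices into $\Omega$ and the bags, so that every bag $X_i$ has its own $\omega_i$, every child has its own index, and $q\ge3$. In the embedding, these new vertices are pendant neighbors of $h$, and we count them as terminals of $H_0$.

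Let $H$ be induced by the plain vertices, the terminals, and the pieces that did not become children. The new bag of $x$ is $V(H)\cup X_1\cup\dots\cup X_q$. An arc between twins lies in $H$, or joins a boundary vertex to one of its own terminals and lies in a bag. So conditions (ii)--(iv) hold, and $H$ has no root.

For a new child with piece $L$, let $Z$ be its adhesion set, let $H$ be $L$ with two isolated vertices $\omega_1,\omega_2$, and let $X_i:=Z\cup\{\omega_i\}$. All four conditions hold trivially.

\paragraph{Step 5: narrowness.}
Draw a cycle through $\Omega$, in order, closely following the edges at $h$, and delete $h$. The cycle bounds a face. By adding vertices and edges outside this face, extend $H_0$ and the cycle to a $2$-connected embedded graph $H_1$.

The neighbors in $H$ of a piece of $H$ are plain, so by \eqref{eq:inv} they form a clique of $H_1$. Enlarge this clique to an edge of $H_1$ if it has fewer than two vertices, and make its union with the piece complete. Doing this for all pieces gives a $2$-connected graph $H^+\supseteq H$.

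Let $D$ be a docset of $H^+$ whose cut contains $m\ge1$ edges of the cycle. Paths through a piece can be shortened within its clique, so $D\cap V(H_1)$ is a docset of $H_1$. We finish as in~\cite[Section~6.9]{AFJ}. Subdivide the $m$ edges, join the subdividing vertices to a new vertex in the face, and contract the two sides of the cut. This embeds $K_{3,m}$ in a surface of Euler genus at most $3\alpha$. Euler's formula gives $m\le6\alpha+2$. Hence the theorem holds with $\gamma=O(\alpha^2)$. \qed

\section{Lower bound for planar graphs}\label{sec:lower}

The correlation polytope $\mathrm{COR}(m)$ is the convex hull of the matrices $\xi\xi^\intercal$ with $\xi\in\{0,1\}^m$. It has no extended formulation of size less than $1.5^m$, by a theorem of Kaibel \& Weltge~\cite{KW} that sharpens~\cite{FMPTW}. Faces and linear images of a polytope do not need larger formulations than the polytope itself. We will find a large correlation polytope as a linear image of a face of a planar integer hull. We write $[\,\cdot\,]$ for the truth value of a statement.

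\subsection{Gadgets}

Fix $n\ge2$, and write $a^*:=n+1-a$ for $a\in\{1,\dots,n\}$. A \emph{port} of a plane gadget is a directed path $p_1\cdots p_n$ along its outer face. It runs either clockwise or counterclockwise. Two ports of opposite orientations, on gadgets that face each other, can be joined vertex by vertex without crossings. A port \emph{displays} $a$ if $y(p_j)=[a\le j]$ for all $j$.

\paragraph{Selectors.}
A selector has vertices $z^+_{ij}$ and $z^-_{ij}$ for $1\le i\le j\le n$, where $z^+_{ii}=z^-_{ii}=:z_i$. It has arcs from $z^\pm_{ij}$ to $z^\pm_{i-1,j}$ and to $z^\pm_{i,j+1}$, whenever these exist. Drawing $z^\pm_{ij}$ at the point $(i+j,\pm(j-i))$ gives a plane diamond. Its \emph{diagonal} consists of $z_1,\dots,z_n$.

The selector has \emph{value} $a$ if $y(z^\pm_{ij})=[i\le a\le j]$ for all $i,j$. Its four sides are then ports of the following types:
\[
\begin{array}{c|cccc}
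&\text{upper left}&\text{upper right}&\text{lower left}&\text{lower right}\\\hline
\text{displays}&a&a^*&a&a^*\\
\text{orientation}&\text{clockwise}&\text{counterclockwise}&\text{counterclockwise}&\text{clockwise}
\end{array}
\]

\paragraph{Cells.}
A cell is a horizontal row of $16$ selectors. The upper right port of each is joined to the upper left port of the next, vertex by vertex, by pairs of opposite arcs. If all the selectors have values, these must be $a,a^*,a,a^*,\dots$ for some $a$, which is the value of the cell.

The lower ports of two consecutive selectors realize all four combinations of $a$ or $a^*$ with an orientation. So the outer face of a cell carries eight ports of any prescribed types, in any prescribed order.

\paragraph{Links.}
A link between a clockwise port $p$ and a counterclockwise port $p'$ is a grid with vertices $w_{ij}$ for $1\le i,j\le n$. It has arcs from $w_{ij}$ to $w_{i+1,j}$ and to $w_{i,j+1}$, from $w_{in}$ to $p_i$, and from $w_{nj}$ to $p'_j$. The two attached sides of the grid both run towards $w_{nn}$. They have opposite orientations, so the link can be drawn without crossings.

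If the ports display $a$ and $b$, then
\begin{equation}\label{eq:link}
y(w_{ij})\le[a\le i]\,[b\le j]\qquad\text{for all }i,j,
\end{equation}
and equality everywhere is consistent with the arcs. The right-hand sides sum to $a^*b^*$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $r\ge2$, $m:=r^2$ and $n:=4^m$. Replace every vertex of the $r\times r$ grid by a cell, and every edge by two parallel links. If the two cells have values $a$ and $b$, one link joins ports displaying $a$ and $b$, and the other joins ports displaying $a$ and $b^*$. A cell needs at most eight ports, so this gives a planar graph $G$.

Number the $s:=16r^2$ selectors from $0$ to $s-1$. The additional row has coefficient $2^s+2^c$ on the diagonal of selector $c$, and $0$ elsewhere. Its right-hand side is $d:=s2^s+2^s-1$. Thus $N=2^{\Theta(r^2)}$. We pass to a face of the integer hull four times.

First, require $Wy=d$. Suppose that $n_c$ diagonal vertices of selector $c$ are chosen. As $d<(s+1)2^s$, we have $\sum_cn_c\le s$. Also $\sum_cn_c2^c\equiv-1\pmod{2^s}$, so this number has at least $s$ ones in binary. A sum of at most $s$ powers of two has that many ones only if it has $s$ terms and they are distinct. Hence $n_c=1$ for all $c$.

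Second, the inequalities $y(z^\pm_{ij})\ge y(z_i)+\dots+y(z_j)$ are now valid. Require equality in all of them. Then every selector, and so every cell, has a value.

Third, consider the two links between cells with values $a$ and $b$. By \eqref{eq:link}, the sum of $y$ over both links is at most
\[
a^*b^*+a^*b=(n+1)a^*=(n+1)\sum_jy(p_j),
\]
where $p$ is a port displaying $a$. This is a valid linear inequality. Requiring equality makes \eqref{eq:link} tight everywhere. The vertices of the resulting face correspond to all assignments of values to the cells. On this face, $[a=i]\,[b=j]$ is the linear function
\[
y(w_{ij})-y(w_{i-1,j})-y(w_{i,j-1})+y(w_{i-1,j-1})
\]
of the first link, where terms with an index $0$ are omitted. It is nonnegative, as is $[a=i]=y(z_i)$. So forbidding any values of cells, and any pairs of values of adjacent cells, defines a face.

Fourth, identify the $n$ values with the pairs in $\{0,1\}^m\times\{0,1\}^m$. Require that neighboring cells in a row have the same first entry, that neighboring cells in a column have the same second entry, and that each cell $(i,i)$ has two equal entries. The vertices of this last face correspond to the vectors $\xi=(\xi_1,\dots,\xi_r)\in(\{0,1\}^m)^r$, with cell $(i,j)$ holding $(\xi_i,\xi_j)$.

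Each product of two bits of $\xi$ is a function of the value of one cell, and so is linear in the variables $y(z_i)$ of its first selector. Hence the face maps linearly onto $\mathrm{COR}(r^3)$. Every extended formulation of the integer hull therefore has size at least $1.5^{r^3}=N^{\Omega(\sqrt{\log N})}$. \qed

\section{Discussion}\label{sec:disc}

For precedence constraints with unary data, the position of the roots can replace the bound on the subdeterminants, and the obstruction is the rooted grid rather than the rooted $K_{2,t}$. We leave three questions open.

First, does Theorem~\ref{thm:upper} hold for general difference constraints? Our proof adds vectors freely, which works because precedence constraints define a cone. We do not know whether Corollary~\ref{cor:diff} remains true when roots take three values. Nor do we know whether all the programs solved in~\cite{AFJ} have integer hulls with small formulations.

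Second, the degree of the polynomial in Theorem~\ref{thm:upper} grows with $t$. Is this necessary for fixed $k$? Our lower bound does not decide this, because a single selector already has unbounded bidimensionality.

Third, Theorem~\ref{thm:lower} is superpolynomial but far from exponential. It would be interesting to determine the extension complexity of planar partially ordered knapsack polytopes with unary weights.

\begin{thebibliography}{99}\small
\bibitem{AFJ} M.~Aprile, S.~Fiorini, G.~Joret, S.~Kober, M.~T.~Seweryn, S.~Weltge, Y.~Yuditsky. Integer programs with nearly totally unimodular matrices: the cographic case. SODA 2025; arXiv:2407.09477.
\bibitem{Balas} E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. \emph{Discrete Appl. Math.} 89 (1998).
\bibitem{CWZ} A.~Cevallos, S.~Weltge, R.~Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. SODA 2018; arXiv:1712.02176.
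\bibitem{CFHJW} M.~Conforti, S.~Fiorini, T.~Huynh, G.~Joret, S.~Weltge. The stable set problem in graphs with bounded genus and bounded odd cycle packing number. SODA 2020.
\bibitem{EMV} R.~E.~Erickson, C.~L.~Monma, A.~F.~Veinott. Send-and-split method for minimum-concave-cost network flows. \emph{Math. Oper. Res.} 12 (1987).
\bibitem{FJWY} S.~Fiorini, G.~Joret, S.~Weltge, Y.~Yuditsky. Integer programs with bounded subdeterminants and two nonzeros per row. \emph{J. ACM} 72 (2025).
\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R.~Tiwary, R.~de~Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62 (2015).
\bibitem{GHT} J.~Gajarsk\'y, P.~Hlin\v en\'y, H.~R.~Tiwary. Parameterized extension complexity of independent set and related problems. \emph{Discrete Appl. Math.} 248 (2018).
\bibitem{GPW} M.~Gorsky, E.~Protopapas, S.~Wiederrecht. Quickly excluding an annotated planar graph. arXiv:2602.06516.
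\bibitem{KW} V.~Kaibel, S.~Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. \emph{Discrete Comput. Geom.} 53 (2015).
\bibitem{Kober} S.~Kober. Totally $\Delta$-modular IPs with two non-zeros in most rows. arXiv:2411.15282.
\bibitem{KS} S.~G.~Kolliopoulos, G.~Steiner. Partially ordered knapsack and applications to scheduling. \emph{Discrete Appl. Math.} 155 (2007).
\bibitem{MRC} R.~K.~Martin, R.~L.~Rardin, B.~A.~Campbell. Polyhedral characterization of discrete dynamic programming. \emph{Oper. Res.} 38 (1990).
\bibitem{Marx} D.~Marx. On the optimality of planar and geometric approximation schemes. FOCS 2007.
\bibitem{MSW} D.~Marx, P.~Seymour, P.~Wollan. Rooted grid minors. \emph{J. Combin. Theory Ser. B} 122 (2017).
\bibitem{McF} C.~McFarland. Totally $\Delta$-modular tree decompositions of graphic matrices for integer programming. arXiv:2602.01499.
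\bibitem{MT} B.~Mohar, C.~Thomassen. \emph{Graphs on Surfaces}. Johns Hopkins University Press, 2001.
\bibitem{PTW} E.~Protopapas, D.~M.~Thilikos, S.~Wiederrecht. Colorful minors. arXiv:2507.10467.
\bibitem{ST} P.~D.~Seymour, R.~Thomas. Call routing and the ratcatcher. \emph{Combinatorica} 14 (1994).
\bibitem{TW} D.~M.~Thilikos, S.~Wiederrecht. The graph minor structure theorem through bidimensionality. arXiv:2306.01724.
\end{thebibliography}

\end{document}
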